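\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sym}{\mathrm{sym}}

\title{Conservation of Order in Autonomous Information Engines\\ and the Reversible Conversions of Ergodic Tapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
The work of an information engine is bounded by the increase in the entropy rate of its tape. We determine when this bound can be approached by cascades of autonomous ratchets with fixed energy levels and continuous--time detailed--balance dynamics. The ratchets act on a common grid of segments of fixed length $m$. Their number and their memory sizes are finite but unrestricted. We first prove a conservation law: the information carried by the order of the segments within blocks of $K$ segments changes by at most $48K+1$ times the entropy production. We then classify the conversions between stationary ergodic processes of segments that can be made with vanishing dissipation. They are exactly those that memoryless cascades can make: the two processes are equal, or both arise from one process on a smaller alphabet by independently splitting its letters. In particular, one--bit ratchets cannot reversibly turn a correlated ergodic binary tape into any other ergodic tape. Finally, for an individual sequence with limiting segment statistics, engines of segment length $m$ attain the full work capacity if and only if these statistics are exchangeable, and in that case they attain it universally.
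\end{abstract}

\section{Introduction}

An information ratchet, as introduced by Mandal and Jarzynski \cite{MJ12}, moves along a tape and relaxes together with one cell at a time, in contact with a heat bath at temperature $T$. If it turns a stationary process $\mu$ into a process $\mu'$, its work per cell is at most
\begin{equation}\label{eq:ipsl}
kT\,[h(\mu')-h(\mu)],
\end{equation}
where $h$ is the entropy rate and $k$ is Boltzmann's constant \cite{BMC16,Merhav17}. This form of the second law gives correlations the same fuel value as a bias of the symbols. A basic question is whether a device that is not driven from outside can collect that value, and more generally, for which pairs $(\mu,\mu')$ it can approach \eqref{eq:ipsl}.

Merhav \cite{Merhav26} recently studied cascades of autonomous ratchets that act on segments of $m$ cells. He showed that the work capacity of an individual sequence $x$ over an alphabet $\X$ is $C(x)=\ln|\X|-\bar H(x)$ in units of $kT$, where $\bar H(x)$ is the block Lempel--Ziv complexity. His engines are memoryless. They reach $C(x)$ as $m\to\infty$, through energies that couple all the cells of a segment. He left open whether, at a fixed $m$, memory can exploit structure beyond the segments.

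In this paper, $m$ is fixed, while the number of ratchets, their finite state sets, energies, detailed--balance rates and interaction times are arbitrary. We call the content of a segment a \emph{letter}. The results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A conservation law (Theorem~\ref{thm:cons}). Let $I_K$ be the entropy that would be added by shuffling the letters within consecutive blocks of length $K$. For every engine and every input distribution, $I_K$ changes by at most $48K+1$ times the entropy production. The constant depends neither on the alphabet, nor on the memory, nor on the number of stages. This adds an explicit penalty to \eqref{eq:ipsl}.
\item A classification (Theorem~\ref{thm:class}). For stationary ergodic processes of letters, the second law can be approached if and only if $\mu=\mu'$, or $\mu$ and $\mu'$ are obtained from one process on fewer letters by independently splitting its letters. Whenever this is so, memoryless engines suffice. For a binary tape and $m=1$, the only nontrivial reversible conversions are between i.i.d.\ processes.
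\item A criterion for individual sequences (Theorem~\ref{thm:cap}). If the letters of $x$ have limiting statistics, then segment length $m$ suffices to attain $C(x)$ if and only if these statistics are exchangeable. The direct part uses engines with memory that do not depend on $x$ (Theorem~\ref{thm:univ}).
\end{enumerate}
The question of \cite{Merhav26} thus has a two--sided answer. Memory can collect the full value of a bias that drifts on ever longer time scales, even where memoryless engines collect nothing. But for a typical path of an irreducible aperiodic Markov chain that is not i.i.d., every segment length leaves a positive loss, which no amount of memory or cascading removes.

Sections~\ref{sec:prelim} and~\ref{sec:model} contain the definitions and the model. The conservation law is derived in Section~\ref{sec:cons}, and the classification in Section~\ref{sec:class}. Section~\ref{sec:cap} treats individual sequences, and Section~\ref{sec:disc} discusses the scope of the results. The proofs of two lemmas are deferred to the appendices.

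\subsection{Related work}

\paragraph{Ratchets and correlations.} Boyd, Mandal and Crutchfield \cite{BMC17} showed that a ratchet needs memory to profit from correlations. The costs of processing a pattern locally were studied in \cite{BMC18,GTVG17}, with more freedom in the local operation than a free relaxation provides. The closest earlier study of our question is by Stopnitzky, Still, Ouldridge and Altenberg \cite{SSOA19}. They observed that the one--cycle transition matrix of an undriven ratchet has positive eigenvalues, and that this obstructs synchronization with the input. For one two--state ratchet and the alternating tape, they found numerically that the yield is very low, and they suggested that driving is needed in general for optimal extraction. Their positivity property is the starting point of our converse.

\paragraph{Symmetry constraints.} Kolchinsky and Wolpert \cite{KW21} proved that if all available generators share a symmetry, then any decrease in the divergence between a distribution and its symmetrization is dissipated. Our $I_K$ is such a divergence. Their theorem does not cover a ratchet with memory, which does not commute with permutations of the letters. The main point here is that this symmetry emerges when the dissipation is small.

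\paragraph{Relaxation bounds and changes of measure.} Lemma~\ref{lem:cycle} is a Hellinger--type relative of the relaxation bound of Shiraishi and Saito \cite{SS19}; see \cite{CCM26} for such bounds in a specific tape machine. Modifying jump rates to realize a prescribed density and flow is a standard device in large deviations \cite{BFG15} and in thermodynamic uncertainty relations \cite{GHPE16}. The principle that small entropy production forces local exchangeability is familiar from hydrodynamic limits \cite{GPV88}. The use of an unoccupied state to carry out a permutation, needed in Section~\ref{sec:suff}, is taken from \cite{OKW19}.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural, and energy and work are measured in units of $kT$. Entropy and divergence are denoted by $H$ and $D$, and $\|\cdot\|$ is the Euclidean norm. The type of a word is its empirical distribution \cite{CT06}. The set of letters is $\A=\X^m$, and $A=|\A|\ge2$.

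For a stationary law $\mu$ on sequences of letters, $\mu_n$ is the distribution of $n$ consecutive letters, and $h(\mu)=\lim_nH(\mu_n)/n$. Convergence of stationary laws means convergence of each $\mu_n$. With this topology they form a compact metrizable space. For a stochastic matrix $V$, we write $\mu V$ for the law obtained by passing the letters independently through $V$. The i.i.d.\ law with marginal $\theta$ is $\theta^\infty$. A law is \emph{exchangeable} if every $\mu_n$ is invariant under permutations. By de Finetti's theorem, the exchangeable laws are the mixtures of i.i.d.\ laws.

\paragraph{Order information.} Let $K$ divide $n$. Cut $n$ positions into consecutive \emph{blocks} of length $K$, and let $G_K$ be the group of permutations that preserve every block. It acts on $\A^n\times\Sset$, for any finite set $\Sset$, through the first factor. For a distribution $\nu$ on this product, let $\nu^\sym$ be its average over $G_K$. The \emph{order information} of $\nu$ at scale $K$ is
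\begin{equation}\label{eq:IK}
I_K(\nu)=H(\nu^\sym)-H(\nu)=\min\{D(\nu\|Q):\ Q\text{ is $G_K$--invariant}\}.
\end{equation}
The second equality holds because $D(\nu\|Q)=H(\nu^\sym)-H(\nu)+D(\nu^\sym\|Q)$ for invariant $Q$. If $p$ is the marginal of $\nu$ on $\A^n$, then
\begin{equation}\label{eq:marg}
I_K(p)\le I_K(\nu)\le I_K(p)+\ln|\Sset|.
\end{equation}
The left inequality is data processing, and the right one follows from the first expression in \eqref{eq:IK}. For a stationary law, let
\begin{equation}
i_K(\mu)=\lim_{n\to\infty}\frac{I_K(\mu_n)}n,
\end{equation}
along multiples of $K$. The limit exists since the shuffled blocks form a stationary sequence. The following fact is proved in Appendix~\ref{app:exch}.

\begin{Lemma}\label{lem:exch}
A stationary law $\mu$ has $i_K(\mu)=0$ for all $K$ if and only if it is exchangeable.
\end{Lemma}

\paragraph{Decorations.} Let $\pi$ be a stationary law over a finite alphabet $\mathcal C$. Let $q(\cdot|c)$, $c\in\mathcal C$, be distributions on $\A$ with pairwise disjoint supports. We call $\pi q$ a \emph{decoration} of the \emph{skeleton} $\pi$. The skeleton can be read off letter by letter, and the rest is independent noise. Therefore,
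\begin{equation}\label{eq:deco}
h(\pi q)=h(\pi)+\sum_c\pi_1(c)H(q(\cdot|c)).
\end{equation}
For example, the i.i.d.\ laws are the decorations of a constant sequence.

\section{System Model}\label{sec:model}

\paragraph{Engines.} We use the model of \cite{Merhav26}. A ratchet has a finite set of states $\sigma$, energy levels $E(a,\sigma)$ for $a\in\A$, and transition rates in detailed balance with $e^{-E}$. The rates need not be irreducible. In a \emph{cycle}, the pair (current letter, ratchet state) follows this jump process for a fixed time. The work of the cycle is the final energy minus the initial energy. The ratchet then carries its state to the next letter. An \emph{engine} is a cascade of $L$ ratchets, or stages, each acting on the output of the preceding one. The class $\mathcal E(m,s)$ contains all engines, with any $L$, whose state sets satisfy $|\Sset_1|\cdots|\Sset_L|\le s$. The engines in $\mathcal E(m,1)$ are called \emph{memoryless}.

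\paragraph{Configurations.} On a tape of $n$ letters, the configuration $z$ of the whole system lies in $\Z=\A^n\times\Sset_1\times\cdots\times\Sset_L$. The engine performs the $n$ cycles of stage 1, then those of stage 2, and so on. Each cycle is described by a transition matrix $P$ and an energy function $E$ on $\Z$, which involve one letter and one ratchet. We have $P(z,z)>0$, and
\begin{gather}
e^{-E(z)}P(z,z')=e^{-E(z')}P(z',z),\label{eq:db}\\
S(z,z')=\sqrt{P(z,z')P(z',z)}\quad\text{is a symmetric matrix with eigenvalues in }[0,1].\label{eq:psd}
\end{gather}
Indeed, $S(z,z')=e^{-E(z)/2}P(z,z')e^{E(z')/2}$. The same conjugation makes the generator symmetric, so $S$ is the exponential of a symmetric matrix, and it is similar to a stochastic matrix.

The initial distribution $\nu$ on $\Z$ is arbitrary. We denote the final distribution by $\nu'$ and the expected total work by $W$. The \emph{dissipation}, or entropy production, is
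\begin{equation}\label{eq:Sigma}
\Sigma=H(\nu')-H(\nu)-W.
\end{equation}
It is the sum of the corresponding quantities for the individual cycles, and these are nonnegative (see Lemma~\ref{lem:cycle}).

\paragraph{Long tapes.} Let $W_J$ be the expected work on the first $J$ letters of a long input, random or not. Any stretch of the tape is processed as above, starting from the states in which the ratchets reach it. Since $\Sigma\ge0$, a stretch of at most $n$ letters yields at most $n\ln A+\ln s$.

Now choose a window of $n$ letters uniformly among the $J-n+1$ possibilities. Let $\nu$ be the joint distribution of its input letters and of the states in which the ratchets reach it. We call $\nu$ the \emph{window distribution}. By linearity, the run from $\nu$ has the average output distribution and the average work $W$ of these windows. Every letter lies in exactly $n$ windows, if we include the $2(n-1)$ windows truncated by the ends of the tape. Hence
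\begin{equation}\label{eq:window}
\frac{W_J}J\le\frac{J-n+1}J\cdot\frac Wn+\frac{2(n\ln A+\ln s)}J.
\end{equation}

\section{The Conservation Law}\label{sec:cons}

\subsection{The idea: an engine that ignores the order}

A cycle that dissipates little hardly changes the distribution of the configuration. One therefore expects that it hardly matters in which order a ratchet visits the letters of a block. The difficulty is that a cycle with dissipation $d$ may move the distribution by an amount of order $\sqrt d$. Along a cascade, these moves can add up to a macroscopic change while the total dissipation tends to zero. This is how the engines of \cite{Merhav26} operate. A useful comparison must thus reproduce the first--order motion exactly, and incur only second--order errors.

We compare the engine with its \emph{order--blind version}, which is an auxiliary process on $\Z$. It goes through the stages, and within each stage through the blocks, in the original order, and allots two units of time to each pair (stage, block). During this interval, each of the $K$ cycles of the pair is executed instantaneously at the points of its own Poisson process, of rate
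\begin{equation}
\lambda=\frac1{4K}.
\end{equation}
This mechanism commutes with $G_K$.

A \emph{trajectory} records the initial configuration and, for each execution, the time, the cycle and the transition $z\to z'$, possibly with $z'=z$. Its work is the sum of the corresponding differences $E(z')-E(z)$. Let $\BB_Q$ be the law of the trajectory when the initial configuration has distribution $Q$. Let $\BB^Q$ be the law obtained by drawing the \emph{final} configuration from $Q$ and running the same mechanism backwards in time. We will show that a small change of measure makes the order--blind version reproduce the output and the work of the true engine.

\subsection{One cycle}

\begin{Lemma}\label{lem:cycle}
Let a cycle $P$ take $\nu$ to $\nu'=\nu P$, with dissipation $d$. Define the flow $F(z,z')=\nu(z)P(z,z')$ and the net flow $g(z,z')=\max\{F(z,z')-F(z',z),0\}$. Then
\begin{equation}\label{eq:cycle}
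\bigl\|\sqrt{\nu'}-\sqrt\nu\bigr\|^2\le2d,\qquad \sum_{z,z'}\frac{g(z,z')^2}{F(z,z')}\le4d,
\end{equation}
where terms with $F(z,z')=0$ are omitted.
\end{Lemma}

\begin{proof}
Let $\tilde F(z,z')=\nu'(z')P(z',z)$, $f=\sqrt\nu$ and $f'=\sqrt{\nu'}$. By \eqref{eq:db}, $d=D(F\|\tilde F)$. The divergence dominates the squared Hellinger distance, so
\begin{align}
d\ge\bigl\|\sqrt F-\sqrt{\tilde F}\bigr\|^2&=2-2\langle f,Sf'\rangle\nonumber\\
&=\tfrac12\langle f+f',(1-S)(f+f')\rangle+\tfrac12\langle f-f',(1+S)(f-f')\rangle\label{eq:sq1}\\
&=\langle f,(1-S)f\rangle+\langle f',(1-S)f'\rangle+\langle f-f',S(f-f')\rangle.\label{eq:sq2}
\end{align}
By \eqref{eq:psd}, the expression \eqref{eq:sq1} is at least $\frac12\|f-f'\|^2$, and \eqref{eq:sq2} is at least
\begin{equation}
\langle f,(1-S)f\rangle=\frac12\sum_{z,z'}\Bigl(\sqrt{F(z,z')}-\sqrt{F(z',z)}\Bigr)^2.
\end{equation}
For each unordered pair $\{z,z'\}$, $g$ is positive in at most one direction. The second claim now follows from $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$ for $a>b\ge0$.
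\end{proof}

\subsection{One ratchet over one block}

Consider the cycles $P_1,\ldots,P_K$ of one stage on one block, with energy functions $E_1,\ldots,E_K$. Let $\nu_0$ be the distribution before the first of them, and assume that it has full support. Then so does each $\nu_j=\nu_{j-1}P_j$. Let $F_j$, $g_j$ and $d_j$ refer to cycle $j$, and let $d=\sum_jd_j$. We construct a jump process on $0\le t\le2$ that carries the net flows of all $K$ cycles at the same time.

\emph{(a) A path from $\nu_0$ to $\nu_K$.} Let $\bar\nu=\frac1K\sum_{j=1}^K\nu_{j-1}$ and $\omega_t=\min\{t,2-t\}^{2/3}$. Define
\begin{equation}
\rho_t=\begin{cases}\omega_t\bar\nu+(1-\omega_t)\nu_0,&t\le1,\\ \omega_t\bar\nu+(1-\omega_t)\nu_K,&t>1,\end{cases}
\qquad
v_j(t)=\begin{cases}|\dot\omega_t|\,(1-j/K),&t<1,\\ |\dot\omega_t|\,j/K,&t>1.\end{cases}
\end{equation}
Since $\bar\nu-\nu_0=\sum_j(1-j/K)(\nu_j-\nu_{j-1})$, we have $\dot\rho_t=\sum_jv_j(t)(\nu_j-\nu_{j-1})$. Also $\int_0^1\dot\omega_t^2\,dt=4/3$ and $\int_0^1dt/\omega_t=3$, which gives
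\begin{equation}\label{eq:ints}
\int_0^2v_j\,dt=1,\qquad\int_0^2(v_j-\lambda)^2dt\le\frac43,\qquad\int_0^2\Bigl(1+\frac1{\omega_t}\Bigr)dt=8.
\end{equation}

\emph{(b) A process that follows the path.} Start from $\nu_0$. Let the transition $z\to z'$, attributed to cycle $j$, occur at rate $\alpha_{j,t}(z,z')/\rho_t(z)$, where
\begin{equation}\label{eq:alpha}
\alpha_{j,t}=\lambda(F_j-g_j)+v_j(t)g_j=\lambda F_j+(v_j(t)-\lambda)g_j.
\end{equation}
These rates are nonnegative. They are integrable in $t$, since $\rho_t$ is bounded away from zero. The matrix $F_j-g_j$ is symmetric, and so
\begin{equation}
\alpha_{j,t}(z,z')-\alpha_{j,t}(z',z)=v_j(t)\,[F_j(z,z')-F_j(z',z)].
\end{equation}
Summing over $z$ and $j$ gives $\dot\rho_t(z')$. Thus $\rho_t$ solves the forward equation, and it is the distribution of the process at time $t$. By the same identity and \eqref{eq:ints}, the expected work of the process is $\sum_j\sum_z[\nu_j(z)-\nu_{j-1}(z)]E_j(z)$. This is exactly the work of the true cycles.

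\emph{(c) The divergence from the order--blind process.} Let $\phi(a,b)=a\ln(a/b)-a+b$. By the likelihood--ratio formula for marked point processes \cite{Bremaud81}, the divergence of our process from the order--blind process started at $\nu_0$ is $\int_0^2\sum_jR_j(t)\,dt$, where
\begin{equation}
R_j(t)=\sum_{z,z'}\phi\bigl(\alpha_{j,t}(z,z'),\ \lambda\rho_t(z)P_j(z,z')\bigr).
\end{equation}
Suppress $t$, and put $\ell_j(z)=\ln[\nu_{j-1}(z)/\rho(z)]$. Both $F_j(z,z')$ and $\rho(z)P_j(z,z')$ sum to one, so by \eqref{eq:alpha},
\begin{equation}
R_j=\sum_{z,z'}\phi(\alpha_j,\lambda F_j)+(v_j-\lambda)\sum_{z,z'}g_j(z,z')\ell_j(z)+\lambda D(\nu_{j-1}\|\rho).
\end{equation}
In the first term, use $\phi(a,b)\le(a-b)^2/b$. In the second, use
\[
(v_j-\lambda)g_j\ell_j\le\frac{(v_j-\lambda)^2}{2\lambda}\cdot\frac{g_j^2}{F_j}+\frac\lambda2F_j\ell_j^2.
\]
Bound the third by the $\chi^2$--divergence. With Lemma~\ref{lem:cycle}, this yields
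\begin{equation}\label{eq:Rj}
R_j\le\frac{6(v_j-\lambda)^2}\lambda\,d_j+\lambda\sum_z\Bigl[\frac{\nu_{j-1}\ell_j^2}2+\frac{(\nu_{j-1}-\rho)^2}\rho\Bigr].
\end{equation}

\emph{(d) The distributions are close to each other.} Let $\Delta(z)=\sum_{j=1}^K|\sqrt{\nu_j(z)}-\sqrt{\nu_{j-1}(z)}|$. By Lemma~\ref{lem:cycle} and the Cauchy--Schwarz inequality, $\|\Delta\|^2\le2Kd$. Since $\rho$ is a convex combination of $\nu_0,\ldots,\nu_K$, we have $|\sqrt{\nu_{j-1}}-\sqrt\rho|\le\Delta$ at every $z$. The inequalities $|\ln(a/b)|\le|a-b|/\min\{a,b\}$ and $(a+b)^2\le2(a^2+b^2)$, applied to these square roots, give
\begin{equation}
\nu_{j-1}\ell_j^2\le4\Delta^2\Bigl(1+\frac{\nu_{j-1}}\rho\Bigr),\qquad
\frac{(\nu_{j-1}-\rho)^2}\rho\le2\Delta^2\Bigl(1+\frac{\nu_{j-1}}\rho\Bigr).
\end{equation}
Moreover, $\sum_j\nu_{j-1}/\rho_t=K\bar\nu/\rho_t\le K/\omega_t$. Summing \eqref{eq:Rj} over $j$ and integrating with the help of \eqref{eq:ints}, we get
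\begin{equation}\label{eq:48}
\int_0^2\sum_jR_j(t)\,dt\le\frac{8d}\lambda+4\lambda K\cdot8\cdot2Kd=32Kd+16Kd=48Kd.
\end{equation}

\subsection{The whole cascade}

The process just built starts and ends with the same distributions as the true cycles. We can therefore concatenate these processes over all blocks and stages. Call the resulting law of trajectories $\TT$. The works add, and by the chain rule, so do the divergences \eqref{eq:48}. Hence $D(\TT\|\BB_\nu)\le48K\Sigma$.

The backward comparison follows from the usual fluctuation relation \cite{Crooks99}. Under $\BB_\nu$ and $\BB^{\nu'}$, the execution times have the same law, and by \eqref{eq:db}, each transition contributes $P(z,z')/P(z',z)=e^{E(z)-E(z')}$ to the likelihood ratio. Thus, for a trajectory from $z_{\rm in}$ to $z_{\rm out}$,
\begin{equation}
\ln\frac{d\BB_\nu}{d\BB^{\nu'}}=\ln\nu(z_{\rm in})-\ln\nu'(z_{\rm out})-(\text{work of the trajectory}).
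\end{equation}
The expectation of this quantity under $\TT$ is $\Sigma$. Writing
\begin{equation}
\kappa_K=48K+1,
\end{equation}
we arrive at the following result.

\begin{Theorem}[Order--blind simulation]\label{thm:sim}
For every engine, every $K$ dividing $n$, and every initial distribution $\nu$ of full support, there is a law of trajectories $\TT$ with initial distribution $\nu$, final distribution $\nu'$ and expected work $W$, such that
\begin{equation}
D(\TT\|\BB_\nu)\le48K\Sigma,\qquad D(\TT\|\BB^{\nu'})\le\kappa_K\Sigma.
\end{equation}
\end{Theorem}

The order--blind process cannot create order in either direction of time. This gives the conservation law.

\begin{Theorem}[Conservation of order]\label{thm:cons}
For every engine in $\mathcal E(m,s)$, every $K$ dividing $n$, and every initial distribution $\nu$,
\begin{equation}\label{eq:cons}
|I_K(\nu')-I_K(\nu)|\le\kappa_K\Sigma.
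\end{equation}
Consequently, if $p$ and $p'$ are the distributions of the input and output tapes,
\begin{equation}\label{eq:second}
W\le H(p')-H(p)-\frac{|I_K(p')-I_K(p)|}{\kappa_K}+2\ln s.
\end{equation}
\end{Theorem}

\begin{proof}
By continuity, we may assume that $\nu$ has full support. Let $Q=(\nu')^\sym$. Under $\BB^Q$, the initial configuration has a $G_K$--invariant distribution. By \eqref{eq:IK} and data processing,
\begin{equation}
I_K(\nu)\le D(\TT\|\BB^Q)=D(\TT\|\BB^{\nu'})+D(\nu'\|Q)\le\kappa_K\Sigma+I_K(\nu').
\end{equation}
The same argument with $\BB_Q$ and $Q=\nu^\sym$ gives $I_K(\nu')\le48K\Sigma+I_K(\nu)$. For \eqref{eq:second}, combine \eqref{eq:cons} with \eqref{eq:Sigma}, \eqref{eq:marg} and $H(\nu')-H(\nu)\le H(p')-H(p)+\ln s$.
\end{proof}

Since $H(p')+I_K(p')\le n\ln A$, we also obtain a bound that does not involve the output:
\begin{equation}\label{eq:fuel}
W\le n\ln A-H(p)-\frac{I_K(p)}{\kappa_K}+2\ln s.
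\end{equation}
Apart from the boundary term $2\ln s$, at least a fraction $1/\kappa_K$ of the order information at scale $K$ is unavailable as work.

\section{Reversible Conversions of Ergodic Tapes}\label{sec:class}

\subsection{The classification}

\begin{Definition}\label{def:rev}
Let $\mu$ and $\mu'$ be stationary laws. The conversion $\mu\to\mu'$ is \emph{reversible} if, for every $\ell$ and $\epsilon>0$, there is an engine of segment length $m$ with the following properties. When its input has law $\mu$, then for all large $J$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the distribution of $\ell$ consecutive output letters, averaged over their $J-\ell+1$ possible positions, is within total variation $\epsilon$ of $\mu'_\ell$;
\item $W_J/J\ge h(\mu')-h(\mu)-\epsilon$.
\end{enumerate}
\end{Definition}

The engine may be designed for $\mu$ and $\mu'$. Its memory and its number of stages may grow without bound as $\epsilon\to0$ and $\ell\to\infty$.

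\begin{Theorem}[Reversible conversions]\label{thm:class}
For stationary ergodic laws $\mu$ and $\mu'$ on sequences of letters, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The conversion $\mu\to\mu'$ is reversible.
\item It is reversible with memoryless engines.
\item Either $\mu=\mu'$, or $\mu$ and $\mu'$ are decorations of one skeleton whose alphabet has fewer than $A$ letters.
\end{enumerate}
\end{Theorem}

A skeleton of an i.i.d.\ law is i.i.d., and so are its decorations. A skeleton on one letter is constant. Hence:

\begin{Corollary}\label{cor:binary}
Let $\mu$ and $\mu'$ be stationary and ergodic.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If one of them is i.i.d., for example uniform or blank, then $\mu\to\mu'$ is reversible if and only if the other is i.i.d.
\item If $|\X|=2$ and $m=1$, then $\mu\to\mu'$ is reversible if and only if $\mu=\mu'$ or both are i.i.d.
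\end{enumerate}
\end{Corollary}

Part (a) covers complete work extraction, erasure, and the generation of a pattern from a blank or a random tape.

In Theorem~\ref{thm:class}, (b) trivially implies (a). The next two subsections prove (a)$\Rightarrow$(c) and (c)$\Rightarrow$(b).

\subsection{Necessity}

Assume (a). We will find a coupling of $\mu$ and $\mu'$ that is a memoryless channel in both directions. Let $\gamma$ be half the smallest positive value of $\mu_1$.

\emph{Step 1: a run with small dissipation.} Fix $K$ and $\epsilon>0$. We claim that there are an engine, a multiple $n$ of $K$, and an initial distribution $\nu$ of full support, such that $\Sigma\le\epsilon n$, and the input and output distributions of every block are within $\epsilon$ of $\mu_K$ and $\mu'_K$, respectively.

Choose a multiple $\ell$ of $K$ with $H(\mu'_\ell)/\ell<h(\mu')+\epsilon/4$. Take an engine from Definition~\ref{def:rev} with this $\ell$ and a sufficiently small tolerance. Then choose a multiple $n$ of $\ell$ with $\ln s<\epsilon n/4$, and let $\nu$ be the window distribution for a large $J$. Every aligned group of $\ell$ output letters has a distribution close to $\mu'_\ell$. Hence $H(\nu')\le n[h(\mu')+\epsilon/4]+\ln s$. Also $H(\nu)\ge nh(\mu)$, and by \eqref{eq:window}, $W\ge n[h(\mu')-h(\mu)-\epsilon/4]$. Thus $\Sigma<3\epsilon n/4$. A small perturbation gives $\nu$ full support, and the claim follows.

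\emph{Step 2: one block.} Draw a trajectory from the law $\TT$ of Theorem~\ref{thm:sim}. Let $X_b,Y_b\in\A^K$ be the initial and final contents of block $b$. Let $U_b$ be its content at the first time at which it differs from $X_b$ in $\lceil\gamma K\rceil$ positions. If there is no such time, let $U_b=Y_b$. A transition changes at most one letter, so with $d_{\rm H}$ the Hamming distance,
\begin{equation}\label{eq:alt}
d_{\rm H}(X_b,U_b)=\lceil\gamma K\rceil\quad\text{or}\quad d_{\rm H}(X_b,Y_b)<\lceil\gamma K\rceil.
\end{equation}
(The word $U_b$ will serve to exclude permutations of the alphabet.) For words $u,y$, let $t(u,y)$ be their joint type. Let $\mathcal T(y|u)$ be the conditional type class, which is the orbit of $y$ under the permutations of positions that fix $u$.

Fix words $u_b$, and permutations that fix them. On the event that $U_b=u_b$ for all $b$, apply the $b$--th permutation to the contents and to the cycles of block $b$, from the time that defines $U_b$ onwards. This is a bijection of the event which leaves all $X_b$ unchanged. It preserves $\BB_\nu$, because the $K$ cycles of a stage on a block use the same ratchet and have the same rate. Hence, under $\BB_\nu$, given all the variables $\Theta_b=(X_b,U_b,t(U_b,Y_b))$, the words $Y_b$ are independent and uniform on their conditional type classes. By data processing and the chain rule, and since conditioning reduces entropy,
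\begin{equation}\label{eq:defect}
D(\TT\|\BB_\nu)\ge\sum_b\Bigl[\E\ln|\mathcal T(Y_b|U_b)|-H(Y_b|\Theta_b)\Bigr].
\end{equation}
Here the expectations and entropies are taken under $\TT$.

Let $(X,U,Y)$ be the triple of a uniformly chosen block. By \eqref{eq:defect}, the concavity of conditional entropy, and Theorem~\ref{thm:sim},
\begin{equation}
0\le\E\ln|\mathcal T(Y|U)|-H\bigl(Y\,|\,X,U,t(U,Y)\bigr)\le K\kappa_K\epsilon.
\end{equation}
Permuting from time zero gives the same bound with $X$ in place of $U$. Using $\BB^{\nu'}$ gives that bound with $X$ and $Y$ interchanged. All three expressions are continuous functions of a distribution on the finite set $(\A^K)^3$. Let $\epsilon\to0$, with $K$ fixed, and pass to a convergent subsequence. We obtain random words $(X,U,Y)$ with $X\sim\mu_K$ and $Y\sim\mu'_K$, which satisfy \eqref{eq:alt} and the following:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
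\item given $X$ and $t(X,Y)$, the word $Y$ is uniform on $\mathcal T(Y|X)$;
\item given $Y$ and $t(X,Y)$, the word $X$ is uniform on $\mathcal T(X|Y)$;
\item given $X$, $U$ and $t(U,Y)$, the word $Y$ is uniform on $\mathcal T(Y|U)$.
\end{enumerate}

\emph{Step 3: long blocks.} Now let $K\to\infty$. Let $V_K$ be the conditional type of $Y$ given $X$, and $V_K'$ that of $X$ given $Y$. For a fixed $\ell$, let $\hat p_\ell(X)$ be the empirical distribution of the $K-\ell+1$ subwords of $X$ of length $\ell$. By ergodicity, $\hat p_\ell(X)\to\mu_\ell$ and $\hat p_\ell(Y)\to\mu'_\ell$ in $L^1$.

By (S1), the letters of $Y$ at the positions where $X$ equals $a$ are drawn without replacement from an urn of composition $V_K(\cdot|a)$, independently for different $a$. The sizes of the urns, for $a$ in the support of $\mu_1$, tend to infinity in probability. On $\ell$ positions, sampling with and without replacement differ in total variation by at most $\ell^2$ divided by the smallest urn size (cf.\ \cite{DF80}). Therefore
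\begin{equation}
\E\{\hat p_\ell(Y)\,|\,X,t(X,Y)\}-\hat p_\ell(X)V_K^{\otimes\ell}\to0
\end{equation}
in probability. The conditional expectation tends to $\mu'_\ell$ in $L^1$. So $\mu_\ell V_K^{\otimes\ell}\to\mu'_\ell$ in probability, for every $\ell$. Likewise, (S2) gives $\mu'_\ell(V_K')^{\otimes\ell}\to\mu_\ell$.

Next, let $N(a,u,a')$ count the positions at which $(X,U,Y)$ shows $(a,u,a')$, and let a dot denote summation. Under the conditioning in (S3), this count is hypergeometric, with mean $N(a,u,\cdot)N(\cdot,u,a')/N(\cdot,u,\cdot)$ and variance at most $K$. Hence the joint type of $(X,U,Y)$ is that of a Markov chain, up to an error that vanishes in probability.

By a diagonal argument, we can choose realizations, along a sequence $K\to\infty$, for which all these errors vanish and the joint types converge. Let $(\xi,\zeta,\xi')$ be random letters with the limiting distribution. Let $V$ be the conditional distribution of $\xi'$ given $\xi$, and $V'$ that of $\xi$ given $\xi'$. Then $\xi\sim\mu_1$, $\xi'\sim\mu'_1$, the triple $\xi\to\zeta\to\xi'$ is a Markov chain, and
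\begin{gather}
\mu V=\mu',\qquad\mu'V'=\mu,\label{eq:both}\\
\Pr\{\xi\ne\zeta\}=\gamma\quad\text{or}\quad\Pr\{\xi\ne\xi'\}\le\gamma.\label{eq:alt2}
\end{gather}

\emph{Step 4: the skeleton.} Form a bipartite graph on the supports of $\mu_1$ and $\mu'_1$, joining $a$ to $a'$ when $\Pr\{\xi=a,\xi'=a'\}>0$. Let $\mathcal C$ be the set of its connected components. The matrix $VV'$ preserves each component. On each of them it is irreducible and has a positive diagonal, and it leaves $\mu_1$ invariant. Its powers therefore converge to the channel that redraws a letter from $\mu_1$ conditioned on its component.

By \eqref{eq:both}, all these powers preserve $\mu$, and hence so does their limit. This says that $\mu$ is a decoration of its process of component labels. The same holds for $\mu'$. Since $V$ preserves labels and $\mu V=\mu'$, the two label processes have the same law. If $|\mathcal C|<A$, this proves (c).

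If $|\mathcal C|=A$, then $\mu_1$ has full support, and $\xi'$ is a permutation of $\A$ applied to $\xi$. Given $\zeta$, the letters $\xi$ and $\xi'$ are independent, so $\xi$ must be a function of $\zeta$. As $\xi$ takes all $A$ values, $\zeta$ too is a permutation applied to $\xi$. Any permutation moves $\xi$ with probability either zero or at least $2\gamma$. This rules out the first case of \eqref{eq:alt2}, and in the second case it forces $\xi'=\xi$. Hence $V$ is the identity and $\mu'=\mu$. \hfill$\square$

\subsection{Sufficiency}\label{sec:suff}

Assume (c). If $\mu=\mu'$, an engine with zero rates will do. Otherwise, let $\pi$ be a common skeleton, with $|\mathcal C|<A$.

\emph{An elementary conversion.} Let $\A_c$, $c\in\mathcal C$, be disjoint sets of letters, and let $q(\cdot|c)$ and $q'(\cdot|c)$ both be supported in $\A_c$. We convert $\pi q$ into $\pi q'$ by running the quasi--static cascade of \cite{Merhav26} inside each $\A_c$. Let $Q_c$ and $Q_c'$ be $q(\cdot|c)$ and $q'(\cdot|c)$, each mixed with weight $\eta>0$ with the uniform distribution on $\A_c$. For $r=0,\ldots,L$, let $\Pi_{c,r}\propto Q_c^{1-r/L}(Q'_c)^{r/L}$. Stage $r$ has energies $-\ln\Pi_{c,r}$ on $\A_c$, and allows exactly the jumps within these sets.

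With complete relaxation, a letter in $\A_c$ leaves the cascade with distribution $Q_c'$. Its expected work, when it enters with distribution $q(\cdot|c)$, is
\begin{equation}
H(Q'_c)-H(q(\cdot|c))-D(q(\cdot|c)\|Q_c)-\sum_{r=1}^LD(\Pi_{c,r-1}\|\Pi_{c,r}).
\end{equation}
For fixed $\eta$, each term of the sum is $O(1/L^2)$. Choose $\eta$ small, then $L$ large, and then long finite interaction times. The output is then arbitrarily close to $\pi q'$, and by \eqref{eq:deco}, the work per letter is arbitrarily close to $h(\pi q')-h(\pi q)$.

\emph{Composition.} First contract each decoration of $\mu$ to a single letter. At least one letter is now unused. Moving a label $c$ from its letter to an unused letter is an elementary conversion. By such moves, we can bring the labels to any prescribed distinct letters: take the labels in turn, vacate the target letter if it is occupied, and move the label there. Choose the targets in the supports of the decorations of $\mu'$, and finally expand them to these decorations.

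This is a finite chain of elementary conversions, whose entropy differences add up to $h(\mu')-h(\mu)$. The output law and the work of a fixed memoryless cascade are continuous in its input law. Choosing the cascades from the last to the first therefore makes the total error arbitrarily small. This proves (b), and completes the proof of Theorem~\ref{thm:class}. \hfill$\square$

\section{The Work Capacity at a Fixed Segment Length}\label{sec:cap}

\subsection{Universal engines for exchangeable tapes}

The statistics of an individual sequence need not be ergodic, and this leaves a role for memory. A ratchet can estimate the current letter frequencies, and it can revise the estimate so rarely that the cost per letter is negligible.

Call an engine \emph{irreducible} if the rates of each of its ratchets are irreducible. In such an engine, the vector of ratchet states has transition probabilities, from one letter to the next, that are bounded below by a positive constant. It therefore forgets its past at a geometric rate, uniformly in the input. So the expected work on a letter, and the distribution of any finite output word, are continuous functions of the input sequence. It follows that a stationary input $\mu$ determines a stationary output law and a work per letter $w(\mu)$, both affine and continuous in $\mu$.

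Fix $0<\delta<1$. For a distribution $\theta$ on $\A$, define its flattened version $\Phi\theta=(1-\delta)\theta+\delta/A$, and let
\begin{equation}\label{eq:psi}
\psi(\theta)=\sum_a[\Phi\theta(a)-\theta(a)]\ln\frac1{\Phi\theta(a)}=H(\Phi\theta)-H(\theta)-D(\theta\|\Phi\theta).
\end{equation}
This is the work of a memoryless stage that is designed for $\theta$ and relaxes each letter to $\Phi\theta$. In Appendix~\ref{app:sample} we show that memory can replace the knowledge of $\theta$.

\begin{Lemma}\label{lem:sample}
There is a sequence of irreducible ratchets for which, on the input $\theta^\infty$, the output law tends to $(\Phi\theta)^\infty$ and the work per letter tends to $\psi(\theta)$, uniformly in $\theta$.
\end{Lemma}

\begin{Theorem}[Universal engines]\label{thm:univ}
For every $m$ and $\epsilon>0$, there is an irreducible engine of segment length $m$ such that $w(\mu)\ge\ln A-h(\mu)-\epsilon$ for every exchangeable law $\mu$.
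\end{Theorem}

\begin{proof}
Let $\theta_r=\Phi^r\theta$. For every $L$, there are irreducible $L$--stage engines whose work on $\theta^\infty$ approximates $\sum_{r<L}\psi(\theta_r)$ arbitrarily well, uniformly in $\theta$. This follows by induction. Fix a suitable engine with $L-1$ stages. Its work is a uniformly continuous function of the input law, so it suffices to put a sufficiently accurate ratchet from Lemma~\ref{lem:sample} in front of it.

By \eqref{eq:psi}, the sum equals $H(\theta_L)-H(\theta)-\sum_{r<L}D(\theta_r\|\theta_{r+1})$. We have $\|\theta_r-\theta_{r+1}\|\le\delta(1-\delta)^r$, and
\[
A\,\theta_{r+1}(a)\ge1-(1-\delta)^{r+1}\ge(r+1)\delta(1-\delta)^r.
\]
Bounding each divergence by the $\chi^2$--divergence gives
\begin{equation}
\sum_{r\ge0}D(\theta_r\|\theta_{r+1})\le A\delta\sum_{r\ge0}\frac{(1-\delta)^r}{r+1}=\frac{A\delta\ln(1/\delta)}{1-\delta}.
\end{equation}
Take $\delta$ small, and then $L$ so large that $H(\theta_L)$ is uniformly close to $\ln A$. This proves the claim for all i.i.d.\ laws. For a mixture of them, both $w$ and $h$ are the corresponding averages.
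\end{proof}

\subsection{When is the work capacity attained?}

For an infinite sequence $x$ over $\X$, the capacities defined in \cite{Merhav26} are
\begin{equation}
C_{m,s}(x)=\liminf_{J\to\infty}\ \sup_{\mathcal E(m,s)}\frac{W_J}{mJ},\qquad C(x)=\sup_{m,s}C_{m,s}(x).
\end{equation}
We are interested in $C_m(x)=\sup_sC_{m,s}(x)$. By \cite[Theorem~3 and Proposition~2]{Merhav26}, $C(x)=\ln|\X|-\bar H(x)$, where $\bar H(x)=\lim_d\limsup_NH(\hat p_{d,N})/d$ and $\hat p_{d,N}$ is the (cyclic) sliding--window empirical distribution of the $d$--tuples of $x_1,\ldots,x_N$.

Read $x$ as a sequence of letters. A stationary law $\mu$ is a \emph{limit law} of $x$ if, along some sequence $J\to\infty$, the sliding--window empirical distribution of $n$--tuples among the first $J$ letters tends to $\mu_n$ for every $n$. By compactness, limit laws exist. They satisfy
\begin{equation}\label{eq:hbar}
h(\mu)\le m\bar H(x),\quad\text{with equality if $\mu$ is the only limit law.}
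\end{equation}
To see this, write $\mu$ as a law on sequences of symbols, and shift it by a uniform offset in $\{0,\ldots,m-1\}$. The result is stationary and has entropy rate $h(\mu)/m$. Its marginals are the limits of $\hat p_{d,N}$ along the corresponding lengths $N$.

\begin{Theorem}[Capacity at a fixed segment length]\label{thm:cap}
Let $x$ be an infinite sequence, and let $m\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every limit law $\mu$ of $x$ and every $K$,
\begin{equation}\label{eq:cap}
C_m(x)\le\ln|\X|-\frac1m\Bigl[h(\mu)+\frac{i_K(\mu)}{48K+1}\Bigr].
\end{equation}
\item If all limit laws of $x$ are exchangeable, then $C_m(x)=C(x)$. This value is approached by engines that do not depend on $x$.
\item If $x$ has only one limit law, or if $\bar H(x)=0$, then the condition in (b) is also necessary for $C_m(x)=C(x)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
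(a) Fix $s$ and a multiple $n$ of $K$. Apply \eqref{eq:fuel} to the window distribution, whose tape marginal is the sliding--window empirical distribution. Insert the result into \eqref{eq:window}. The bound obtained is the same for all engines in $\mathcal E(m,s)$. Along the sequence that defines $\mu$, it gives
\[
mC_{m,s}(x)\le\ln A-\frac{H(\mu_n)}n-\frac{I_K(\mu_n)}{\kappa_Kn}+\frac{2\ln s}n.
\]
Let $n\to\infty$, and then take the supremum over $s$.

(b) Use the engine of Theorem~\ref{thm:univ}. Every sequence $J\to\infty$ has a subsequence that defines a limit law $\mu$. Since the engine forgets its past uniformly, $W_J/J\to w(\mu)$ along this subsequence. By \eqref{eq:hbar}, $w(\mu)\ge mC(x)-\epsilon$. Hence $C_m(x)\ge C(x)$, and the reverse inequality holds by definition.

(c) In both cases, \eqref{eq:hbar} shows that every limit law has $h(\mu)=m\bar H(x)$. If one of them is not exchangeable, then $i_K(\mu)>0$ for some $K$, by Lemma~\ref{lem:exch}. Then \eqref{eq:cap} gives $C_m(x)<C(x)$.
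\end{proof}

\paragraph{Sequences of zero complexity.} An exchangeable law of zero entropy rate is a mixture of constant sequences. So, if $\bar H(x)=0$, then $C_m(x)=C(x)$ if and only if the fraction of segments that differ from their predecessor tends to zero. For $x=0\,1\,00\,11\,000\,111\cdots$, this gives $C_1(x)=\ln2$, whereas memoryless one--bit engines have $C_{1,1}(x)=0$ by \cite[Theorem~1]{Merhav26}, since the symbols are balanced. The Thue--Morse sequence never contains three equal consecutive segments, so it has $C_m(x)<C(x)=\ln2$ for every $m$.

\paragraph{Markov chains.} Let $x$ be a typical path of a stationary irreducible aperiodic Markov chain that is not i.i.d. For every $m$, it has one limit law, which is ergodic. An ergodic exchangeable law is i.i.d., and this would make the last symbol of a segment independent of the next symbol. Hence $C_m(x)<C(x)$ for every $m$.

\section{Discussion}\label{sec:disc}

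\paragraph{Where autonomy enters.} The converse uses \eqref{eq:db}, \eqref{eq:psd}, the positive diagonal of $P$, and the fact that a stage applies the same matrix to all letters of a block. These properties also hold for complete relaxation, and for interaction times drawn independently from a fixed distribution. So Theorems~\ref{thm:sim}--\ref{thm:class} cover these variants. They do not extend to energy levels that are driven during a cycle. With such driving, a two--state device extracts the full $\ln2$ per bit from the alternating tape \cite[Section~3]{SSOA19}.

\paragraph{The size of the loss.} For the alternating tape and $m=1$, we have $i_2(\mu)=\frac12\ln2$, and \eqref{eq:cap} gives $C_1(x)\le\frac{193}{194}\ln2$. The numerical search in \cite{SSOA19}, over single two--state ratchets, reached only about $0.0146$. We have not optimized our constant. The point of the bound is that it holds for all memory sizes and all numbers of stages at once.

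\paragraph{Open problems.} We have not determined the value of $C_m(x)$ when it is smaller than $C(x)$, even for the alternating tape. Nor do we know the best dependence on $K$ in \eqref{eq:fuel}. It would also be of interest to classify the reversible conversions of non--ergodic laws, where Theorem~\ref{thm:univ} shows that memory does matter. Finally, our argument requires a common grid of segments for all stages, and it leaves open what can be done with overlapping grids.

\appendix
\section{Order Information and Exchangeability}\label{app:exch}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
If $\mu$ is exchangeable, then $\mu_n^\sym=\mu_n$, and so $i_K(\mu)=0$. For the converse, let $t_K$ be the type of $K$ consecutive letters under $\mu$. Under $\mu_n^\sym$, given the types of all blocks, the blocks are independent and uniform on their type classes. The class of a type $t$ has at least $(K+1)^{-A}e^{KH(t)}$ elements \cite{CT06}. Therefore
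\begin{equation}
i_K(\mu)\ge\E H(t_K)-\frac{A\ln(K+1)}K-h(\mu).
\end{equation}
Let $\mu=\int\mu^\omega\,\Lambda(d\omega)$ be the ergodic decomposition. By the ergodic theorem, $\E H(t_K)\to\int H(\mu_1^\omega)\,\Lambda(d\omega)$. Also $h(\mu)=\int h(\mu^\omega)\,\Lambda(d\omega)$ \cite{Gray11}. Hence
\begin{equation}
\liminf_{K\to\infty}i_K(\mu)\ge\int\bigl[H(\mu_1^\omega)-h(\mu^\omega)\bigr]\Lambda(d\omega).
\end{equation}
The integrand is nonnegative, and it vanishes only if $\mu^\omega$ is i.i.d. So if all $i_K(\mu)$ vanish, $\mu$ is a mixture of i.i.d.\ laws.
\end{proof}

\section{A Ratchet that Samples its Input}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{The ratchet.} Fix an integer $M$ and a number $\eta>0$. A state consists of a stored word $u\in\A^M$ and a mode, $0$ (sampling) or $1$ (working). Let $q_u$ be the image under $\Phi$ of the type of $u$, so that $\delta/A\le q_u(a)\le1$. The energies are
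\begin{equation}
E(a,u,0)=0,\qquad E(a,u,1)=-\ln[Mq_u(a)].
\end{equation}
The interaction time is $1$, and there are three kinds of transitions:
\begin{itemize}
\item in mode $0$, the letter $a$ is exchanged with $u_i$ at rate $1$, for each $i$;
\item in mode $1$, the letter $a$ is replaced by $a'$ at rate $Mq_u(a')$;
\item the mode changes from $0$ to $1$ at rate $\eta$, and back at rate $\eta/[Mq_u(a)]$.
\end{itemize}
These rates are irreducible and satisfy detailed balance.

\emph{Its stationary state.} On an i.i.d.\ input, the ratchet states between cycles form a Markov chain. Keep $M$ fixed, and consider any sequence $\eta\to0$ with any input marginals $\theta^{(\eta)}$. Pass to a subsequence along which the marginals tend to some $\theta$, and the stationary distributions of the chains tend to some $p$. Then $p$ is stationary for the chain with $\eta=0$ and input $\theta^\infty$.

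In mode $0$, this chain preserves $\theta^{\otimes M}$, because $\theta^{\otimes(M+1)}$ is invariant under exchanges. It has no other stationary distribution in that mode, because with positive probability, $M$ successive cycles replace the whole word by input letters. Hence $p(u,0)=p_0\,\theta^{\otimes M}(u)$ for some $p_0\in[0,1]$.

Now balance the probabilities of entering and leaving $(u,1)$ in one cycle. Two changes of mode have probability $O(\eta^2)$. The probability of entering is therefore $\eta[p_0\theta^{\otimes M}(u)+o(1)]$. The conditional probability of leaving lies between $\eta/M$ and $\eta A/(M\delta)$, up to $O(\eta^2)$. In the limit,
\begin{equation}
\frac{M\delta}A\,p_0\,\theta^{\otimes M}(u)\le p(u,1)\le Mp_0\,\theta^{\otimes M}(u).
\end{equation}
Summing the left inequality over $u$ gives $p_0\le A/(M\delta)$. The right one then gives $p(u,1)\le(A/\delta)\theta^{\otimes M}(u)$. By Chebyshev's inequality, outside an event of $p$--probability at most $(A/\delta)(M^{-1}+M^{-1/3})$, the mode is $1$ and the type of $u$ is within Euclidean distance $M^{-1/3}$ of $\theta$.

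\emph{Output and work.} For fixed $M$, the work per letter and the distribution of any finite output word are continuous in $\eta$, in the input marginal, and in the distribution of the ratchet state. Their limits can thus be computed at $\eta=0$, starting from $p$. In mode $0$, the work is zero. From the state $(u,1)$, the output is i.i.d.\ with marginal $e^{-M}\theta+(1-e^{-M})q_u$, and the work per letter is
\begin{equation}
(1-e^{-M})\sum_a[q_u(a)-\theta(a)]\ln\frac1{q_u(a)},
\end{equation}
which is at most $\ln(A/\delta)$ in absolute value. So the limiting output law and work differ from $(\Phi\theta)^\infty$ and $\psi(\theta)$ by errors that vanish as $M\to\infty$, uniformly in $\theta$. Since the marginals $\theta^{(\eta)}$ were arbitrary, taking $M\to\infty$, with $\eta$ small enough for each $M$, proves the lemma.
\end{proof}

\end{document}
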